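\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\tr}{^\mathrm{T}}
\newcommand{\defeq}{\doteq}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\range}{range}

\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the PAC Bound for Distribution-Free Ridge Regression Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Sign-Perturbed Sums (SPS) method equips the ridge regression estimate with a finite-sample confidence ellipsoid, whose radius is defined through semidefinite programs. Szentp\'eteri and Cs\'aji gave a probably approximately correct (PAC) bound on this radius by analyzing the optimal solutions of these programs. This paper gives a short proof of a sharper bound, under the same assumptions and the same sample size condition. The idea is to estimate the reference sum and a perturbed sum together. One application of Bessel's inequality then yields a feasible point of the program, and nothing has to be known about its optimum. We also correct the earlier statement, in which the breakpoint between two cases contains a spurious factor of the sample size. We derive the corrected statement for every failure probability, and show that the printed one is false for very small failure probabilities.
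\end{abstract}

\end{frontmatter}

\section{Introduction}
Ridge regression (RR) is a standard way to identify a linear model from poorly exciting data. When the estimate is to be used in a robust design, it should come with a confidence region that is valid for the sample at hand, and one would like to know in advance how large this region can be.

The Sign-Perturbed Sums (SPS) method of \cite{Csaji2015} provides regions with exact coverage for independent, symmetric noises, together with an ellipsoidal outer approximation (EOA) computed by semidefinite programming. Its asymptotic behavior was described by \cite{Weyer2017}, a boundedness criterion was given by \cite{Care2022}, and regularized versions were considered by \cite{Csaji2019}. For the least-squares estimate, probably approximately correct (PAC) bounds on the size are available both for the exact regions \citep{SC2025a} and for the ellipsoids \citep{SC2025b}.

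The closest earlier work is \citep{SC2026}, which introduces the ellipsoid for ridge regression (RR-SPS EOA) and bounds its size. To our knowledge, no other proof of that bound has appeared. The proof has three parts. The first estimates the optimal value of the semidefinite program. It imports four lemmas from \citep{SC2025b}, and it rests on the boundedness criterion, on almost sure nondegeneracy and on generalized Schur complements. The second measures the effect of regularization, through a QR decomposition, two singular value decompositions and a monotonicity analysis of Rayleigh quotients. The third controls the noise by subexponential estimates taken from \citep{SC2025a}.

We keep these authors' splitting of the radius into a sign factor and a noise factor, and replace each of the three parts by a few lines. The main change is in the first part. Up to scaling, the norms of the reference sum and of a perturbed sum are the lengths of two orthogonal projections of one residual vector. They can therefore be bounded jointly, by the elementary half of the classical formula $\|P+P'\|_2=1+\|PP'\|_2$ for nonzero orthogonal projections \citep{Duncan1976,Fujii2003}, which we rederive in the form needed. For the noise we use Gaussian linearization, as in \citep{Hsu2012}. The only result quoted in the proof of the bound is the standard tail inequality for matrix Rademacher series \citep{Oliveira2010,Tropp2012}, which the earlier proof uses as well.

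The contributions of this paper are the following:
\begin{enumerate}
\item A short proof is given of a PAC bound for the RR-SPS EOA (Theorem \ref{thm:main}). It needs no duality theory, no pseudoinverses and no separate treatment of unbounded regions.
\item The bound of \cite{SC2026} is deduced with its original constants (Corollary \ref{cor:source}). It holds for all failure probabilities once its breakpoint $4\ee^{-(nd)^2}$ is changed to $4\ee^{-d^2}$, and it holds exactly as printed over an explicit range.
\item It is shown that a correction is unavoidable: the printed statement is false in every dimension for very small failure probabilities (Proposition \ref{prop:counter}).
\end{enumerate}

{\em Notations:} we write $[n]\defeq\{1,\dots,n\}$. For vectors, $\|x\|$ is the Euclidean norm and $\|x\|_A^2\defeq x\tr Ax$. For matrices, $\|A\|_2$ is the spectral norm, $\lambda_{\min}(A)$ is the least eigenvalue, and $\preceq$ is the semidefinite order. ``With probability'' is abbreviated to w.p.

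\section{Problem setting}
The setting and the notation are those of \citep{SC2026}. We observe
\begin{equation}
Y_t=\varphi_t\tr\theta^*+W_t,\qquad t\in[n],
\end{equation}
with deterministic $\varphi_t\in\BR^d$ and unknown $\theta^*\in\BR^d$. Let $\tilde\Phi$ have rows $\varphi_t\tr$, and let $\tilde y$ and $\tilde w$ collect the outputs and the noises. For a regularization parameter $\lambda>0$, set
\begin{equation}
\Phi\defeq\begin{bmatrix}\tilde\Phi\\ \sqrt\lambda I\end{bmatrix},\quad
y\defeq\begin{bmatrix}\tilde y\\0\end{bmatrix},\quad
w\defeq\begin{bmatrix}\tilde w\\-\sqrt\lambda\theta^*\end{bmatrix},
\end{equation}
so that $y=\Phi\theta^*+w$. With
\begin{equation}
\tilde R\defeq\tilde\Phi\tr\tilde\Phi,\quad
R\defeq\Phi\tr\Phi=\tilde R+\lambda I,\quad
\bar R\defeq\tfrac1nR,
\end{equation}
the RR estimate is $\hat\theta\defeq R^{-1}\Phi\tr y$.

\subsection{Assumptions}
We work under the four hypotheses of the earlier theorem.

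\begin{assum}\label{assu:noise}
{\em The noises $W_t$ are independent, nonatomic, symmetric about zero and $\sigma$-subgaussian, that is, $\BE\exp(aW_t)\le\exp(a^2\sigma^2/2)$ for all $a\in\BR$.}
\end{assum}

\begin{assum}\label{assu:span}
{\em Every choice of $d$ regressors is a basis of $\BR^d$.}
\end{assum}

Of these two assumptions, our proof uses only independence, subgaussianity and the invertibility of $\tilde R$.

\begin{assum}\label{assu:coherence}
{\em For some $\kappa>0$ and $\rho\in(0,1]$, and every $n>d$,}
\begin{equation}
\mu(\tilde\Phi)\defeq\frac nd\max_{t\in[n]}\varphi_t\tr\tilde R^{-1}\varphi_t\le\kappa\,n^{1-\rho}.
\end{equation}
\end{assum}

This is the usual coherence condition, as $\varphi_t\tr\tilde R^{-1}\varphi_t$ is the squared norm of row $t$ of the left factor in the thin singular value decomposition of $\tilde\Phi$.

\begin{assum}\label{assu:param}
{\em We have $\|\theta^*\|\le\ell$ for some $\ell>0$.}
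\end{assum}

\section{The ridge regression SPS construction}
\subsection{The sign-perturbed sums}
Fix integers $m>q>0$. Draw i.i.d.\ uniform signs $\alpha_{i,t}$, for $i\in[m-1]$ and $t\in[n]$, independently of the noises. Let $\tilde D_i\defeq\mathrm{diag}(\alpha_{i,1},\dots,\alpha_{i,n})$, $D_i\defeq\mathrm{diag}(\tilde D_i,I_d)$ and $D_0\defeq I_{n+d}$. The matrix $B\defeq\Phi R^{-1/2}$ has orthonormal columns, and in terms of it the reference sum ($i=0$) and the perturbed sums ($i\geq1$) are
\begin{equation}\label{equ:sums}
S_i(\theta)\defeq n^{-1/2}B\tr D_i(y-\Phi\theta).
\end{equation}
The method rejects $\theta$ if $\|S_0(\theta)\|$ is among the $q$ largest of the $m$ norms $\|S_i(\theta)\|$, with ties broken at random.

\subsection{The outer ellipsoid}
Put $K_i\defeq B\tr D_iB$ and $v_i\defeq S_i(\hat\theta)$. In the coordinates $z\defeq\bar R^{1/2}(\theta-\hat\theta)$, the sums become
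\begin{equation}\label{equ:sums_z}
S_0(\theta)=-z,\qquad S_i(\theta)=v_i-K_iz.
\end{equation}
Let $\gamma_i^*$ be the value ($+\infty$ if infeasible) of the program
\begin{equation}\label{equ:sdp}
\begin{aligned}
\min\quad&\gamma\\
\textrm{s.t.}\quad&\xi\ge0,\\
&\begin{bmatrix}-I+\xi(I-K_i^2)&\xi K_iv_i\\ \xi v_i\tr K_i&\gamma-\xi\|v_i\|^2\end{bmatrix}\succeq0.
\end{aligned}
\end{equation}
This is the program of \citep{SC2026}, whose coefficients are $A_i=I-K_i^2$, $b_i=K_iv_i$ and $c_i=-\|v_i\|^2$. With $r$ denoting the $q$th largest of $\gamma_1^*,\dots,\gamma_{m-1}^*$, the RR-SPS EOA is
\begin{equation}
\CO_n\defeq\bigl\{\theta\in\BR^d:\|\theta-\hat\theta\|_{\bar R}^2\le r\bigr\}.
\end{equation}

By homogeneity and continuity, the matrix in \eqref{equ:sdp} is positive semidefinite if and only if its quadratic form is nonnegative at all vectors $[z\tr,1]\tr$. In view of \eqref{equ:sums_z}, the matrix constraint thus says that, for all $\theta\in\BR^d$,
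\begin{equation}\label{equ:feasible}
\xi\|S_i(\theta)\|^2-(\xi-1)\|S_0(\theta)\|^2\le\gamma.
\end{equation}

\section{Sample complexity of the ellipsoids}
Given a failure probability $\delta\in(0,1)$, we use the abbreviations
\begin{equation}
\begin{aligned}
\delta'&\defeq\frac{\delta}{m-q},&\quad g(\delta')&\defeq2\kappa d\ln\frac{4d}{\delta'},\\
\tau&\defeq\frac{\lambda}{\lambda_{\min}(\tilde R)},&\eta&\defeq\frac{g^{1/2}(\delta')}{n^{\rho/2}}.
\end{aligned}
\end{equation}
The sample size condition below amounts to $\eta\le1$, and for $\eta=1$ the bounds are read as $+\infty$.\footnote{The condition also forces $n>d$. Coherence is at least $1$, so Assumption \ref{assu:coherence} at sample size $d+1$ gives $g(\delta')>2\kappa d\ge(d+1)^\rho$.}

\begin{thm}\label{thm:main}
{\em Let Assumptions \ref{assu:noise}--\ref{assu:param} hold, let $\delta\in(0,1)$, and let $n\ge\lceil g^{1/\rho}(\delta')\rceil$. Then, w.p.\ at least $1-\delta$,}
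\begin{align}\label{equ:main}
&\sup_{\theta\in\CO_n}\|\theta-\hat\theta\|_{\bar R}^2\le\\
&\quad\Bigl(\sigma\sqrt d+\sigma\sqrt{2\ln(2/\delta')}+\sqrt\lambda\,\ell\Bigr)^2\,\frac{1+2\tau+\eta}{n(1-\eta)}.\notag
\end{align}
\end{thm}

To state the earlier bound, let $s\defeq\ln^{1/2}(4/\delta')$ and, for a breakpoint parameter $\beta>0$,
\begin{equation}\label{equ:f}
f_\beta(\delta')\defeq\begin{cases}
2d\sigma^2(8s+1)&\text{if }\delta'\ge4\ee^{-\beta^2},\\[1mm]
2\sigma^2(8s^2+d)&\text{if }\delta'<4\ee^{-\beta^2}.
\end{cases}
\end{equation}
The main theorem of \citep{SC2026} asserts, under the hypotheses of Theorem \ref{thm:main} and with $\beta=nd$, that w.p.\ at least $1-\delta$,
\begin{align}\label{equ:source}
&\sup_{\theta\in\CO_n}\|\theta-\hat\theta\|_{\bar R}^2\le\\
&\quad\frac{\bigl(f_\beta(\delta')+2\lambda\ell^2d\bigr)\bigl(n^{\rho/2}(1+2\tau)+g^{1/2}(\delta')\bigr)}{n\bigl(n^{\rho/2}-g^{1/2}(\delta')\bigr)}.\notag
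\end{align}
As Section \ref{sec:examples} explains, the argument given there supports $\beta=d$, and the assertion with $\beta=nd$ is not true for all $\delta$.

\begin{cor}\label{cor:source}
{\em Under the hypotheses of Theorem \ref{thm:main}, inequality \eqref{equ:source} holds w.p.\ at least $1-\delta$
\begin{itemize}
\item[(a)] with $\beta=d$, for every $\delta\in(0,1)$;
\item[(b)] with $\beta=nd$, whenever $s\le8d-4-\sqrt{2d}$.
\end{itemize}}
\end{cor}

Part (b) covers all $\delta'\ge0.005$ if $d=1$, and all $\delta'\ge4\ee^{-100}$ if $d\ge2$. The corollary is only a comparison of constants, which is carried out in Section \ref{sec:cor}. We now prove Theorem \ref{thm:main}.

\begin{pf}
We may assume that $\eta<1$. Fix $i\in[m-1]$, and consider
\begin{equation}
T\defeq\begin{bmatrix}B&D_iB\end{bmatrix},\qquad
T\tr T=\begin{bmatrix}I&K_i\\K_i&I\end{bmatrix}.
\end{equation}
Let $M_i$ be the orthogonal projection onto the orthogonal complement of $\range(B)$ within $\range(T)$. It is determined by the signs, its rank is at most $d$, and $M_i\Phi=0$.

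Suppose that $\|K_i\|_2\le k<1$, so that $\|T\|_2^2\le1+k$. As $BB\tr+M_i$ is the orthogonal projection onto $\range(T)$, every $x\in\BR^{n+d}$ satisfies the Bessel inequality
\begin{align}
\|B\tr x\|^2+\|B\tr D_ix\|^2&=\|T\tr(BB\tr+M_i)x\|^2\notag\\
&\le(1+k)\bigl(\|B\tr x\|^2+\|M_ix\|^2\bigr).
\end{align}
Take $x=y-\Phi\theta$. Then $M_ix=M_iw$ whatever $\theta$ is, and so
\begin{equation}
\|S_i(\theta)\|^2-k\|S_0(\theta)\|^2\le(1+k)\,\frac{\|M_iw\|^2}{n}.
\end{equation}
After division by $1-k$, this is the constraint \eqref{equ:feasible} with $\xi=1/(1-k)$. Hence
\begin{equation}\label{equ:deterministic}
\gamma_i^*\le\frac{1+k}{1-k}\cdot\frac{\|M_iw\|^2}{n}.
\end{equation}
The two factors are handled by the following lemmas, which are proved in Sections \ref{sec:signs} and \ref{sec:noise}.

\begin{lem}\label{lem:signs}
{\em Under Assumptions \ref{assu:span} and \ref{assu:coherence}, if $\eta<1$, then w.p.\ at least $1-\delta'/2$,}
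\begin{equation}
\|K_i\|_2\le\frac{\eta+\tau}{1+\tau}.
\end{equation}
\end{lem}

\begin{lem}\label{lem:noise}
{\em Under Assumptions \ref{assu:noise} and \ref{assu:param}, if $M$ is a fixed orthogonal projection of rank at most $d$, then w.p.\ at least $1-\delta'/2$,}
\begin{equation}
\|Mw\|\le\sigma\sqrt d+\sigma\sqrt{2\ln(2/\delta')}+\sqrt\lambda\,\ell.
\end{equation}
\end{lem}

Lemma \ref{lem:noise} applies to $M_i$ after conditioning on the signs. For $k=(\eta+\tau)/(1+\tau)<1$ we have
\begin{equation}
\frac{1+k}{1-k}=\frac{1+2\tau+\eta}{1-\eta}.
\end{equation}
By \eqref{equ:deterministic}, each $\gamma_i^*$ therefore exceeds the right-hand side of \eqref{equ:main} w.p.\ at most $\delta'$. The left-hand side of \eqref{equ:main} is $r$, the $(m-q)$th smallest of the $\gamma_i^*$, so it is at most $\max_{i\in[m-q]}\gamma_i^*$. A union bound over these $m-q$ indices gives the theorem. \hfill$\qed$
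\end{pf}

\subsection{Proof of Lemma \ref{lem:signs}}\label{sec:signs}
We use the following inequality of \cite{Oliveira2010}; see \citep[Theorem 1.2]{Tropp2012}, applied to the series and to its negative. If $H_t$ are fixed symmetric $d\times d$ matrices with $\sum_tH_t^2\preceq hI$, and $\alpha_t$ are independent uniform signs, then for all $a\geq0$,
\begin{equation}\label{equ:rademacher}
\BP\Bigl(\bigl\|\textstyle\sum_t\alpha_tH_t\bigr\|_2\ge a\Bigr)\le2d\exp\bigl(-a^2/(2h)\bigr).
\end{equation}
Let $u_t\defeq\tilde R^{-1/2}\varphi_t$ and $H_t\defeq u_tu_t\tr$. Since $H_t^2=\|u_t\|^2H_t$ and $\sum_tH_t=I$, we can take $h=\kappa dn^{-\rho}$, as in \citep{SC2026}. For $a=\eta$, the right-hand side of \eqref{equ:rademacher} is $\delta'/2$. Outside an event of at most this probability, $\pm\tilde\Phi\tr\tilde D_i\tilde\Phi\preceq\eta\tilde R$, and thus
\begin{equation}
\pm\Phi\tr D_i\Phi\preceq\eta\tilde R+\lambda I=\eta R+(1-\eta)\lambda I\preceq\frac{\eta+\tau}{1+\tau}R,
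\end{equation}
because $\lambda I\preceq\frac{\tau}{1+\tau}R$. It remains to multiply by $R^{-1/2}$ on both sides. \hfill$\qed$

\subsection{Proof of Lemma \ref{lem:noise}}\label{sec:noise}
Let $x\defeq\sigma^{-1}[\tilde w\tr,0]\tr\in\BR^{n+d}$. Then $\|Mw\|\le\sigma\|Mx\|+\sqrt\lambda\,\ell$, and $\BE\exp(a\tr x)\le\exp(\|a\|^2/2)$ for every vector $a$. Following \cite{Hsu2012}, introduce a standard Gaussian vector $G$ independent of $x$. For $\nu\in(0,1)$,
\begin{equation}
\BE\,\ee^{\nu\|Mx\|^2/2}=\BE\,\ee^{\sqrt\nu\,G\tr Mx}\le\BE\,\ee^{\nu\|MG\|^2/2}\le(1-\nu)^{-d/2}.
\end{equation}
For $\zeta>1$, Markov's inequality with $\nu=1-\zeta^{-2}$, followed by $\zeta\le\ee^{\zeta-1}$, yields
\begin{equation}
\BP\bigl(\|Mx\|>\zeta\sqrt d\bigr)\le\zeta^d\,\ee^{-d(\zeta^2-1)/2}\le\ee^{-d(\zeta-1)^2/2}.
\end{equation}
The choice $\zeta=1+\sqrt{2\ln(2/\delta')/d}$ gives the claim. \hfill$\qed$

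\subsection{Proof of Corollary \ref{cor:source}}\label{sec:cor}
Put $F\defeq(\sqrt d+\sqrt2\,s)^2=d+2s(s+\sqrt{2d})$. By the Cauchy--Schwarz inequality, the squared factor in \eqref{equ:main} is at most
\begin{equation}
\bigl(\sigma\sqrt F+\sqrt\lambda\,\ell\bigr)^2\le\frac{2d\sigma^2F}{2d-1}+2\lambda\ell^2d.
\end{equation}
The remaining factors of \eqref{equ:main} and \eqref{equ:source} coincide. If $s\le8d-4-\sqrt{2d}$, then $F\le(2d-1)(8s+1)$, so the first formula in \eqref{equ:f} gives a valid bound. If $s\ge d$, then $F\le d+8s^2$, and since $2d/(2d-1)\le2$, the second formula gives a valid bound. Now $f_\beta$ uses the first formula for $s\le\beta$ and the second for $s>\beta$. Both claims follow, as $d\le8d-4-\sqrt{2d}$ and $d\le nd$. \hfill$\qed$

\section{Examples}\label{sec:examples}
We compare the bounds on two examples. Neither is needed for the proofs above.

The first is the second experiment of \citep{SC2026}, where $d=2$, $\sigma^2=4/3$, $\lambda=10$, $\|\theta^*\|^2=8$, $m=10$, $q=1$ and $\delta=0.5$. With $\ell=\|\theta^*\|$, the factor $f_\beta(\delta')+2\lambda\ell^2d$ for $\beta=nd$ is about $414$, while its counterpart in \eqref{equ:main} is about $187$. Theorem \ref{thm:main} thus more than halves the bound at every admissible sample size.

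The second example concerns the breakpoint. In Section 4.3 of \citep{SC2026}, a subexponential tail bound with parameters $(4\sqrt2\,d\sigma^2,4\sigma^2)$ is applied to a deviation of size $n\varepsilon$. The Gaussian regime of that bound is $n\varepsilon\le8\sigma^2d^2$ \citep[Proposition 2.9]{Wainwright2019}, which leads to $\beta=d$. The regime is recorded there as $\varepsilon\le8\sigma^2d^2$, which leads to $\beta=nd$. The next proposition shows that no other argument can justify the latter value.

\begin{prop}\label{prop:counter}
{\em For every $d\ge1$ there is a model satisfying Assumptions \ref{assu:noise}--\ref{assu:param} with the following property. If $m=2$, $q=1$ and $\delta=4\ee^{-s^2}$ with a fixed $s\ge8d+1$, then, for all large $n$, inequality \eqref{equ:source} with $\beta=nd$ fails w.p.\ greater than $\delta$.}
\end{prop}

\begin{pf}
Take i.i.d.\ standard Gaussian noises, $\theta^*=0$ and $\sigma=\lambda=\ell=1$. Let $\varphi_t=[1,x_t,\dots,x_t^{d-1}]\tr$, where $x_t$ is the fractional part of $t\sqrt2$. The $x_t$ are distinct, so Assumption \ref{assu:span} holds by the Vandermonde determinant. They are equidistributed, so $\tilde R/n$ tends to the positive definite Gram matrix of the monomials on $[0,1]$. Since $\mu(\tilde\Phi)\le1/\lambda_{\min}(\tilde R/n)$, Assumption \ref{assu:coherence} holds with $\rho=1$ and some $\kappa$.

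As $n\to\infty$, we have $\tau\to0$, and $\eta\to0$ for each fixed failure probability. Thus $K_1\to0$ in probability by Lemma \ref{lem:signs}. Moreover, the sample size condition and the first case of \eqref{equ:f} eventually apply, and $n$ times the right-hand side of \eqref{equ:source} tends to
\begin{equation}\label{equ:limit}
16ds+4d\le(s-1)\bigl(2s+\tfrac12\bigr)<L\defeq2s^2-\tfrac32s.
\end{equation}

For any feasible point of \eqref{equ:sdp}, the upper left block forces $\xi\ge1$, and the lower right entry then forces $\gamma\ge\|v_1\|^2$. Hence $r\ge\|v_1\|^2$. Furthermore,
\begin{equation}
\sqrt n\,v_1=B\tr D_1(I-BB\tr)w=B\tr D_1w-K_1B\tr w.
\end{equation}
Each of $B\tr D_1w$ and $B\tr w$ is a centered Gaussian vector with covariance $I-R^{-1}\to I$. By Slutsky's theorem, $\sqrt n\,v_1$ converges in distribution to $\mathcal N(0,I_d)$.

Let $Z$ be standard Gaussian with density $\phi$, and recall that $\BP(Z>a)\ge a\phi(a)/(1+a^2)$ for $a>0$ \citep{Gordon1941}. Keeping one coordinate of $v_1$, and using $1\le L\le2s^2$ and $s\ge9$, we get
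\begin{align}
\liminf_{n\to\infty}\BP(nr>L)&\ge\BP(Z^2>L)\ge\frac{\ee^{-L/2}}{\sqrt{2\pi L}}\notag\\
&\ge\frac{\ee^{3s/4}}{2\sqrt\pi\,s}\,\ee^{-s^2}>4\ee^{-s^2}=\delta.
\end{align}
Together with \eqref{equ:limit}, this proves the proposition. \hfill$\qed$
\end{pf}

The printed statement is therefore true for $s\le8d-4-\sqrt{2d}$ and false for $s\ge8d+1$. The two thresholds agree to first order in $d$, and we do not decide the printed statement between them. Theorem \ref{thm:main} and Corollary \ref{cor:source}(a) hold without any restriction on $s$.

\section{Conclusion}
A Bessel inequality for the regressor space and its sign-flipped copy gives a feasible point of the semidefinite program that defines the RR-SPS ellipsoid. Combined with two standard concentration arguments, this proves a PAC bound that implies the theorem of \cite{SC2026}, after a necessary correction of its breakpoint.

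The feasible point was obtained using only the fact that $D_i$ is a symmetric orthogonal matrix. It may therefore also be useful for perturbations other than sign changes, for which Lemma \ref{lem:signs} would have to be replaced.

\end{document}
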